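\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Cay}{Cay}
\def\A{\mathcal{A}}
\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}

\begin{document}
\title{\bf Optimal iterative methods for block linear systems with several noncommuting positive semidefinite terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.2cm}

\noindent\hrulefill\\
{\bf Abstract.} We consider systems $\sum_j A_jXC_j=B$, where the $C_j$ are small fixed matrices and the $A_j$ are arbitrary symmetric positive semidefinite matrices whose sum $P$ is definite. Time-harmonic optimal control problems have this form. We study deterministic methods that start from $P^{-1}B$, may multiply by the $A_j$ without charge, and solve exactly with positive combinations of the $A_j$. For every prescribed sequence of $n$ combinations, we prove that the smallest worst-case relative residual, in the $P^{-1}$-norm and over all dimensions, is given exactly by a small semidefinite program. The dual program yields an iteration that comes arbitrarily close to this value. When only $P$ is used, the optimal convergence factor is a minimal norm of Cayley transforms of the $C_j$. For orthogonal $C_j$ the minimax residual has a closed form, and choosing the combinations adaptively does not improve it. For the eddy current control system with variable conductivity, taken over all semidefinite matrices and right-hand sides, it equals $\sqrt{2/3}\,\big((\sqrt3-1)/\sqrt2\big)^{n-1}$.\\[-3mm]

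\noindent\hrulefill

\section{Introduction}\label{Sec1}

The time-periodic eddy current control problem \cite{KL} asks for a state $y$ and a control $u$, both periodic in time, that solve
\[
\min_{y,u}\ \frac12\iint|y-y_d|^2+\frac\nu2\iint|u|^2\qquad\text{subject to}\qquad \sigma\,\partial_t y+\curl(\mu^{-1}\curl y)=u.
\]
Here $y_d$ is the target, $\nu>0$ is the cost of the control, and the conductivity $\sigma\ge0$ varies in space. For a single frequency $\omega>0$, discretization by finite elements and elimination of the control lead to
\begin{equation}\label{Eddy}
\begin{pmatrix} M&\sqrt\nu\,(K-i\omega M_\sigma)\\ \sqrt\nu\,(K+i\omega M_\sigma)&-M\end{pmatrix}
\begin{pmatrix}\bar y\\ \bar q\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix},
\end{equation}
with $g=0$. The mass matrix $M$, the stiffness matrix $K$ and the conductivity matrix $M_\sigma$ are real and symmetric positive semidefinite (SPSD). Control of the heat equation gives the same system with $M_\sigma=M$.

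The aim of many solvers for \eqref{Eddy} is to use only real symmetric positive definite (SPD) inner systems and to converge at a rate independent of the mesh and the parameters. For $M_\sigma=M$, Krendl et al.\ \cite{Krendl} analysed a block diagonal preconditioner, and Zheng et al.\ \cite{Zheng} introduced the BAS iteration. Liang et al.\ \cite{Liang} obtained a preconditioned matrix with condition number at most $2$. Salkuyeh \cite{ASSS} wrote the real form of the system as an SPD matrix plus an orthogonally scaled SPSD matrix, and derived from this splitting the unconditionally convergent ASSS iteration. Further variants appear in \cite{SP,AS}. For variable conductivity, Kolmbauer and Langer \cite{KL} showed that the preconditioner $\diag(P,P)$ with $P=M+\sqrt\nu(K+\omega M_\sigma)$ gives condition number at most $\sqrt3$. The PRESB preconditioner of Axelsson and Luk\'a\v s \cite{PRESB} gives eigenvalues in $[\frac12,1]$, but its inner systems are not SPD.

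These results are upper bounds for particular methods, and they leave open how fast the best method is. We ask this question for all systems that consist, like the splitting in \cite{ASSS}, of scaled SPSD terms:
\begin{equation}\label{Main}
\A(X):=\sum_{j=1}^dA_jXC_j=B,\qquad X,B\in\R^{m\times s}.
\end{equation}
The matrices $C_j\in\R^{s\times s}$ are fixed, the $A_j\in\R^{m\times m}$ are SPSD, and $P=\sum_jA_j$ is SPD. The real form of \eqref{Eddy} has $d=3$ and $s=4$.

Two SPSD matrices can be diagonalized by one congruence, so for $d=2$ the question belongs to scalar approximation theory. The polynomial problem that arises for $M_\sigma=M$ was solved by Freund and Ruscheweyh \cite{FR}. Lower bounds for methods that multiply by a single matrix also rest on scalar approximation. They go back to Nemirovsky \cite{Nem} and were recently extended to randomized methods \cite{DEM,Shamir,CEMMU}. For $d\ge3$ there is no such reduction, and we know of no earlier sharp lower bound.

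In this paper we answer the question for every $d$, within the class of deterministic methods defined in Section~\ref{Sec2}. These methods multiply by the $A_j$ and solve with matrices $P_t=\sum_jt_jA_j$, $t_j>0$.
\begin{itemize}
\item For arbitrary $C_j$ and any prescribed sequence of matrices $P_t$, the minimax residual is given by a semidefinite program that does not depend on $m$. The lifted residual splitting (LRS) iteration attains it up to any given margin (Theorem~\ref{Thm1}).
\item If only $P$ is used, the optimal convergence factor is an explicit infimum over block transformations of the $C_j$ (Theorem~\ref{Thm2}).
\item For orthogonal $C_j$ the minimax residual depends on a single angle, even if the $P_t$ are chosen adaptively (Theorem~\ref{Thm3}).
\item For \eqref{Eddy} the optimal factor is $(\sqrt3-1)/\sqrt2\approx0.5176$ per solve. Thus the rate that follows from \cite{KL} cannot be improved in this class (Theorem~\ref{Thm4}). When the two mass matrices differ and one SPD matrix is used, LRS gains a square root over block diagonal MINRES with that matrix (Theorem~\ref{Thm5}).
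\end{itemize}
The worst case is always taken over the algebraic class \eqref{Main}, not over the matrices of one mesh. Semidefinite programs for Gram matrices are known from performance estimation \cite{DT} and quantum query complexity \cite{BSS}. Our lower bound uses a resisting oracle in the sense of \cite{Nem}. The stationary version of LRS is the Peaceman--Rachford iteration \cite{LM} in a product space, known for composite materials as the Eyre--Milton scheme \cite{EM}. What is new is the exact agreement of the upper and lower bounds.

We write $\langle X,Y\rangle=\tr(X^TY)$ and $\|X\|_A^2=\langle X,AX\rangle$. The symbols $\preceq$, $A^+$ and $\|\cdot\|_2$ denote the semidefinite order, the pseudoinverse and the spectral norm. The blocks of $(x;y)$ are stacked vertically, and $\one=(1,\dots,1)$.

Section~\ref{Sec2} presents the LRS method, and Section~\ref{Sec3} proves its optimality. Section~\ref{Sec4} treats the stationary version. The control problem is the subject of Section~\ref{Sec5}, and Section~\ref{Sec6} concludes.

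\section{The LRS iteration method}\label{Sec2}

Fix $C_1,\dots,C_d$. An \emph{instance} consists of a dimension $m$, matrices $A_j$ as in \eqref{Main}, and $B\ne0$. A \emph{method} is a deterministic procedure that knows $m$, $B$ and the $C_j$. It learns about the $A_j$ through two operations.
\begin{itemize}
\item In a \emph{product} it submits $v\in\R^m$ and receives $A_1v,\dots,A_dv$.
\item In a \emph{round} it submits weights $t\in(0,\infty)^d$ and a matrix $F$ with any number of columns, and receives $P_t^{-1}F$.
\end{itemize}
The first operation is the round $P^{-1}B$. Any other procedure takes this form at the price of one more round. All later choices, and the output $X$, are arbitrary functions of the answers received. Only rounds are counted. The total number of submitted vectors must be bounded independently of $m$, since $m$ products would reveal the matrices. The \emph{error} of a method is the supremum over all instances of
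\[
\|B-\A(X)\|_{P^{-1}}\big/\|B\|_{P^{-1}}.
\]
For weights $t^{(1)}=\one,t^{(2)},\dots,t^{(n)}$, let $\varepsilon(t^{(1)},\dots,t^{(n)})$ be the infimum of the errors of methods with $n$ rounds that use these weights in this order. Let $\varepsilon_n^{\rm ad}$ be the infimum when $t^{(2)},\dots,t^{(n)}$ may be chosen adaptively.

By a \emph{tuple} we mean a list $\Xi=(\Xi_1,\dots,\Xi_d)$ of SPSD matrices of order $s$. Put $|\Xi|=\sum_j\tr\Xi_j$, $E_j(t)=(t_j^{1/2}I;\,t_j^{-1/2}C_j)$ and
\begin{equation}\label{Gram}
\G_t(\Xi)=\sum_jE_j(t)\,\Xi_j\,E_j(t)^T=
\begin{pmatrix}\sum_jt_j\Xi_j&\sum_j\Xi_jC_j^T\\[1mm] \sum_jC_j\Xi_j&\sum_jt_j^{-1}C_j\Xi_jC_j^T\end{pmatrix}.
\end{equation}
We write $\Xi\xrightarrow{t}\Xi'$ if $\Xi_j\preceq\Xi_j'$ for all $j$ and there is a symmetric \emph{block diagonal} matrix $\Gamma$, with two blocks of order $s$, such that
\begin{equation}\label{Sandwich}
\G_t(\Xi)\preceq\Gamma\preceq\G_t(\Xi').
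\end{equation}
Consider the constraints
\begin{gather}
\Lambda\succeq0,\qquad\diag(\Lambda,0)\preceq\G_\one(\Xi^{(1)}),\label{Start}\\
\Xi^{(1)}\xrightarrow{t^{(2)}}\Xi^{(2)}\xrightarrow{t^{(3)}}\cdots\xrightarrow{t^{(n)}}\Xi^{(n)}.\label{Chain}
\end{gather}
They are homogeneous linear matrix inequalities in $\Lambda$, the $\Xi_j^{(k)}$ and the matrices $\Gamma^{(k)}$ from \eqref{Sandwich}. All variables are bounded when $|\Xi^{(n)}|$ is bounded.

\begin{theorem}\label{Thm1}
For all $C_1,\dots,C_d$, all $n\ge1$ and all weights with $t^{(1)}=\one$,
\[
\varepsilon(t^{(1)},\dots,t^{(n)})^2=\delta^2:=\max\big\{\tr\Lambda:\ \eqref{Start},\ \eqref{Chain},\ |\Xi^{(n)}|\le1\big\}.
\]
For every $\varepsilon>\delta$, Algorithm~1 below has error at most $\varepsilon$. It uses at most $2s$ right-hand sides per round.
\end{theorem}

The coefficients of the algorithm are multipliers of this program. We abbreviate $E_j^{(k)}=E_j(t^{(k)})$.

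\begin{lemma}\label{LemDual}
Let $\varepsilon>\delta$. There are SPSD matrices $N_j^{(k)}$ of order $s$ and $\Pi_+^{(k)}$ of order $2s$ for $1\le k\le n$, and SPSD matrices $\Pi_-^{(k)}$ of order $2s$ for $2\le k\le n$, with the following properties. The upper left block of $\Pi_+^{(1)}$ is $\succeq I$. For $k\ge2$, the matrices $\Pi_+^{(k)}$ and $\Pi_-^{(k)}$ have the same diagonal blocks. The matrices $W_{j,\pm}^{(k)}=E_j^{(k)T}\Pi_\pm^{(k)}E_j^{(k)}+N_j^{(k)}$ satisfy
\begin{equation}\label{Wrel}
W_{j,+}^{(k)}=W_{j,-}^{(k+1)}\quad(k<n),\qquad W_{j,+}^{(n)}=\varepsilon^2I.
\end{equation}
\end{lemma}
\begin{proof}
The constraints define a closed convex cone, the preimage of a product of semidefinite cones under a linear map $\mathcal L$. The functional $\varepsilon^2|\Xi^{(n)}|-\tr\Lambda$ is positive at every nonzero point of this cone, so it is interior to the dual cone. The dual cone is the closure of the image of the semidefinite cones under $\mathcal L^*$. An interior point of the closure of a convex set belongs to the set. Hence there are SPSD multipliers such that, identically in the variables and with $\Xi^{(0)}=0$,
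\begin{align*}
\varepsilon^2|\Xi^{(n)}|-\tr\Lambda={}&\langle N_0,\Lambda\rangle+\big\langle\Pi_+^{(1)},\G_\one(\Xi^{(1)})-\diag(\Lambda,0)\big\rangle+\sum_{k\ge1}\sum_j\big\langle N_j^{(k)},\Xi_j^{(k)}-\Xi_j^{(k-1)}\big\rangle\\
&+\sum_{k\ge2}\Big(\big\langle\Pi_-^{(k)},\Gamma^{(k)}-\G_{t^{(k)}}(\Xi^{(k-1)})\big\rangle+\big\langle\Pi_+^{(k)},\G_{t^{(k)}}(\Xi^{(k)})-\Gamma^{(k)}\big\rangle\Big).
\end{align*}
Comparing the coefficients of $\Lambda$, $\Gamma^{(k)}$ and $\Xi_j^{(k)}$ gives the three properties.
\end{proof}

Two matrices $Q,Q'$ of the same size with $QQ^T=Q'Q'^T$ differ by an orthogonal factor on the right. So for each $k\ge2$ we can write
\[
\Pi_\pm^{(k)}=\begin{pmatrix}a\\ b_\pm\end{pmatrix}\begin{pmatrix}a\\ b_\pm\end{pmatrix}^T,\qquad a,b_\pm\in\R^{s\times2s},\qquad b_+=b_-O,
\]
with the same $a$ for both signs and with $O$ orthogonal. We factor $\Pi_+^{(1)}$ in the same way, and then $aa^T\succeq I$. The index $k$ is suppressed on $a$, $b_\pm$, $O$ and $t$. The $3s\times s$ matrices
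\[
D_{j,\pm}^{(k)}=\big(t_j^{1/2}a^T+t_j^{-1/2}b_\pm^TC_j;\ (N_j^{(k)})^{1/2}\big)
\]
satisfy $D_{j,\pm}^{(k)T}D_{j,\pm}^{(k)}=W_{j,\pm}^{(k)}$. By \eqref{Wrel} there are orthogonal $O_j^{(k)}$ with $D_{j,+}^{(k)}=O_j^{(k)}D_{j,-}^{(k+1)}$.

\medskip
\noindent{\bf Algorithm 1. The LRS iteration for $\A(X)=B$.}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Solve $PZ=B$. Set $U=Z(aa^T)^{-1}a$, $X=-Ub_+^T$ and $U_j=[U,0]\in\R^{m\times3s}$ for all $j$.
\item For $k=2,\dots,n$, Do
\item \qquad Split $U_jO_j^{(k-1)}=[U_j',U_j'']$, where $U_j'$ has $2s$ columns.
\item \qquad Solve $P_tZ=\sum_jt_j^{1/2}A_jU_j'$ and set $\Psi_j=U_j'-t_j^{1/2}Z$.
\item \qquad $X:=X+Z(b_--b_+)^T$ and $U_j:=[\,t_j^{1/2}Z+\Psi_jO,\ U_j''\,]$.
\item EndDo
\end{enumerate}

\begin{proof}[Proof of the upper bound in Theorem~\ref{Thm1}]
We claim that after round $k$,
\begin{equation}\label{Inv}
B-\A(X)=\sum_jA_jU_jD_{j,+}^{(k)},\qquad\sum_j\|U_j\|_{A_j}^2\le\|B\|_{P^{-1}}^2.
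\end{equation}
For $k=1$ we have $\sum_jA_jU(a^T+b_+^TC_j)=B+\A(Ub_+^T)$, and $\|U\|_P\le\|Z\|_P=\|B\|_{P^{-1}}$ because $aa^T\succeq I$.

Let $k\ge2$. After Step~3 the residual is $\sum_jA_j[U_j',U_j'']D_{j,-}^{(k)}$, and the norms are unchanged. Step~4 gives $\sum_jt_j^{1/2}A_j\Psi_j=0$. Hence the part of the residual that comes from the $U_j'$ is
\[
P_tZa^T+\A(Zb_-^T)+\sum_jt_j^{-1/2}A_j\Psi_jb_-^TC_j.
\]
Since $Ob_+^T=b_-^T$, the corresponding part of $\sum_jA_jU_jD_{j,+}^{(k)}$ after Step~5 is the same expression with $\A(Zb_+^T)$ in place of $\A(Zb_-^T)$. The update of $X$ accounts for this difference. Moreover $\sum_j\|t_j^{1/2}Z+\Psi_jO\|_{A_j}^2$ and $\sum_j\|U_j'\|_{A_j}^2$ both equal $\|Z\|_{P_t}^2+\sum_j\|\Psi_j\|_{A_j}^2$. This proves \eqref{Inv}.

For any matrices $R_j$ and $Y$ we have $\langle Y,\sum_jA_jR_j\rangle\le\|Y\|_P\big(\sum_j\|R_j\|_{A_j}^2\big)^{1/2}$, so
\begin{equation}\label{CS}
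\Big\|\sum_jA_jR_j\Big\|_{P^{-1}}^2\le\sum_j\|R_j\|_{A_j}^2.
\end{equation}
Apply this to \eqref{Inv} with $k=n$, and use $\|D_{j,+}^{(n)}\|_2=\varepsilon$.
\end{proof}

\section{Optimality of LRS}\label{Sec3}

We build the matrices $A_j$ while the method runs. At the same time we maintain a test matrix $Y$ that detects the residual of every approximation the method can form.

Fix $m$ and $B$. A \emph{position} consists of SPSD matrices $A_j$, whose sum $P$ may be singular, a subspace $\V\subset\R^m$, and $Y\in\R^{m\times s}$. We require that $\V$ and the columns of $B$ lie in $\ran P$, and that
\begin{equation}\label{Pos}
\langle Y,B\rangle=1,\qquad\text{the columns of }R:=\sum_jA_jYC_j^T\text{ are orthogonal to }\V.
\end{equation}
The position is \emph{bounded by} $\Xi$ if $Y^TA_jY\preceq\Xi_j$ for all $j$. A position $(A_j',\V',Y')$ \emph{extends} it if $\V'\supset\V$, $A_j'\succeq A_j$, and $A_j'=A_j$ on $\V$.

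Given finitely many vectors, we can always \emph{prepare} a position so that these vectors and the columns of $Y$ lie in $\ran P$. First replace $Y$ by its orthogonal projection onto $\ran P$. Then add to $A_1$ the orthogonal projector onto the span of the components of the given vectors in $\ker P$. The result is an extension with the same matrices $A_jY$ and $Y^TA_jY$. In Lemmas~\ref{LemProd} and~\ref{LemSolve} we assume that the position has been prepared for the submitted vectors and that $\dim\ker P\ge2s$.

The first lemma says that products can be answered at an arbitrarily small cost.

\begin{lemma}\label{LemProd}
Let a position be bounded by $\Xi$, let $v\in\R^m$ and let $\lambda>1$. There is an extension bounded by $\lambda\Xi$ with $v\in\V'$.
\end{lemma}
\begin{proof}
We may assume that $v$ is a unit vector orthogonal to $\V$. Let $e\in\R^{m\times s}$ have orthonormal columns in $\ker P$. For $\gamma>0$ put
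\[
p_j=Y^TA_jv,\qquad g_j=v-e\,(Y^Tv+p_j/\gamma),\qquad A_j'=A_j+\gamma g_jg_j^T,\qquad Y'=Y+e,
\]
and let $\V'$ be spanned by $\V$ and $v$. Then $g_j\perp\V$, $g_j^Tv=1$ and $g_j^TY'=-p_j^T/\gamma$. So $A_j'Y'=A_jY-g_jp_j^T$ and $v^TA_j'Y'=0$, which gives \eqref{Pos}. By the Cauchy--Schwarz inequality,
\[
Y'^TA_j'Y'=Y^TA_jY+p_jp_j^T/\gamma\preceq(1+v^TA_jv/\gamma)\,Y^TA_jY.
\]
It remains to take $\gamma$ large.
\end{proof}

We will use the following fact twice. If $0\preceq\Theta\preceq z^Tz$, then $\ran\Theta\subset\ran z^Tz$ and $\|\Theta^{1/2}(z^Tz)^+\Theta^{1/2}\|_2\le1$. Therefore $W=z(z^Tz)^+\Theta$ satisfies
\begin{equation}\label{Douglas}
z^TW=\Theta,\qquad W^TW\preceq\Theta.
\end{equation}

The next lemma is the main step. It shows that the cost of a round is described by \eqref{Sandwich}, whatever the right-hand sides are.

\begin{lemma}\label{LemSolve}
Let a position be bounded by $\Xi$, let $\Xi\xrightarrow{t}\Xi'$ and let $\lambda>1$. For every $F$ there are an extension bounded by $\lambda\Xi'$ and a matrix $Z$ with columns in $\V'$ such that $\sum_jt_jA_j'Z=F$.
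\end{lemma}
\begin{proof}
Replacing $A_j,C_j,\Xi_j,\Xi_j'$ by $t_jA_j,\,C_j/t_j,\,t_j\Xi_j,\,t_j\Xi_j'$ leaves $R$ and $\ran P$ unchanged and reduces the claim to $t=\one$. Write $\G=\G_\one$, take $\Gamma$ from \eqref{Sandwich}, and put
\[
\Xi_j^0=Y^TA_jY,\qquad\Delta_j=\lambda\Xi_j'-\Xi_j^0\succeq0,\qquad\Theta=\lambda\Gamma-\G(\Xi^0).
\]
Then $(\lambda-1)\G(\Xi^0)\preceq\Theta\preceq\G(\Delta)$. As $\Gamma$ is block diagonal, the second block column of $\Theta$ is $(-S;\Omega)$, where $S=Y^TR$ and $\Omega\succeq(\lambda-1)\sum_jC_j\Xi_j^0C_j^T$. If $\Omega\xi=0$, then $A_jYC_j^T\xi=0$ for all $j$, so $R\xi=0$. Hence $\Omega\Omega^+R^T=R^T$, and also $\Omega\Omega^+S^T=S^T$.

Let $x_j=\Delta_j^{1/2}$, $x=(x_1;\dots;x_d)$ and $\phi=(x_1C_1^T;\dots;x_dC_d^T)$. The matrix $z=[x,\phi]$ has $z^Tz=\G(\Delta)$. The second block column $w$ of $W$ in \eqref{Douglas} satisfies $x^Tw=-S$, $\phi^Tw=\Omega$ and $w^Tw\preceq\Omega$. Append the rows $(\Omega-w^Tw)^{1/2}$ to $w$, and append $s$ zero rows to $x_d$, and thus to $x$ and $\phi$. Now
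\[
x_j^Tx_j=\Delta_j,\qquad w^Tx=-S^T,\qquad w^T\phi=w^Tw=\Omega.
\]
Choose $e,u\in\R^{m\times s}$ such that $[e,u]$ has orthonormal columns in $\ker P$. Define $Y'=Y+e$ and
\[
L=(x+w\Omega^+S^T)\,e^T+(\phi-w)\,u^T-w\Omega^+R^T.
\]
The columns of $Y$, $R$, $F$ and the space $\V$ are orthogonal to $e$ and $u$. Direct multiplication gives
\begin{equation}\label{Lrel}
L\V=0,\qquad LY'=x,\qquad Lu=\phi-w,\qquad L^Tw=-R.
\end{equation}
Partition $L=(L_1;\dots;L_d)$ in the same way as $x$, and put $A_j'=A_j+L_j^TL_j$ and $P'=P+L^TL$. Then $A_j'=A_j$ on $\V$, and $Y'^TA_j'Y'=\Xi_j^0+\Delta_j=\lambda\Xi_j'$. By \eqref{Lrel},
\[
R':=\sum_jA_j'Y'C_j^T=R+L^T\phi=L^T(\phi-w)=L^TLu=P'u.
\]
In particular the columns of $R'$ are orthogonal to $\V$. Put $Z=P'^+F$. Since $\ran P\subset\ran P'$, we have $P'Z=F$, and so $Z^TR'=F^Tu=0$. Let $\V'$ be spanned by $\V$ and the columns of $Z$. Since $\langle e,B\rangle=0$, condition \eqref{Pos} holds.
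\end{proof}

\begin{proposition}\label{PropLower}
Let $\Lambda\neq0$ and $\Xi^{(1)}$ satisfy \eqref{Start}, and let a method be given. Suppose that whenever the method announces the weights $t^{(k)}$ of a round $k\ge2$, we can name a tuple $\Xi^{(k)}$ with $\Xi^{(k-1)}\xrightarrow{t^{(k)}}\Xi^{(k)}$. Suppose also that the last tuple always satisfies $|\Xi^{(k)}|\le\chi$. Then the error of the method is at least $(\tr\Lambda/\chi)^{1/2}$.
\end{proposition}
\begin{proof}
Scale so that $\tr\Lambda=1$. Let $q$ bound the number of operations and of submitted vectors, where the columns of the output are counted as $s$ final products. Take $m=ds+(2s+1)(q+1)$.

For the initial position, let $A_j$ be the orthogonal projector onto the $j$th group of $s$ coordinates. Let $Y$ have the block $(\Xi_j^{(1)})^{1/2}$ in group $j$, and zeros in the last $m-ds$ rows. Then $z=[Y,R]$ has $z^Tz=\G_\one(\Xi^{(1)})$. Apply \eqref{Douglas} with $\Theta=\diag(\Lambda,0)$, and let $B$ be the first block column of $W$. We get
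\begin{equation}\label{Binit}
Y^TB=\Lambda,\qquad R^TB=0,\qquad B^TB\preceq\Lambda,\qquad PB=B.
\end{equation}
With $\V=\ran B$ this is a position bounded by $\Xi^{(1)}$. We answer the first round with $B$.

Fix $\lambda>1$. Answer each product with Lemma~\ref{LemProd} and each later round with Lemma~\ref{LemSolve}. The factors $\lambda$ do no harm, because the relation $\xrightarrow{t}$ is invariant under a common scaling. Preparation raises the rank of $P$ by at most one per vector, and each lemma raises it by at most $2s$. So $\ker P$ is always large enough. At the end, prepare the position for a basis of $\R^m$, which makes $P$ definite.

Every answer is determined by the action of the $A_j$ on the space $\V$ of that moment, and extensions preserve this action. So on the final instance the method receives the same answers and returns the same $X$. The columns of $X$ lie in $\V$, and \eqref{Pos} gives
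\[
1=\langle Y,B\rangle-\langle R,X\rangle=\langle Y,B-\A(X)\rangle\le\|Y\|_P\,\|B-\A(X)\|_{P^{-1}}.
\]
Here $\|Y\|_P^2\le\lambda^q\chi$. Also $PB=B$ still holds, so $\|B\|_{P^{-1}}^2=\tr B^TB\le1$. Let $\lambda\to1$.
\end{proof}

If $\delta>0$, we apply Proposition~\ref{PropLower} to a maximizer of the semidefinite program and obtain $\varepsilon(t^{(1)},\dots,t^{(n)})\ge\delta$. This completes the proof of Theorem~\ref{Thm1}.

\section{Stationary version of LRS}\label{Sec4}

We now solve with $P$ only, so that one factorization is enough. Let $\Cay(C)=(I-C)(I+C)^{-1}$ and define
\begin{equation}\label{Rho}
\rho_*=\inf_{H,T}\ \max_j\ \|\Cay(HC_jT)\|_2,
\end{equation}
where $H,T\in\R^{s\times s}$ and all $I+HC_jT$ are nonsingular. Letting $H\to0$ shows that $\rho_*\le1$. For $0<\rho\le1$ and $c=(1-\rho^2)/(1+\rho^2)$, expanding $(I-C)^T(I-C)\preceq\rho^2(I+C)^T(I+C)$ gives
\begin{equation}\label{CayLMI}
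\|\Cay(C)\|_2\le\rho\iff c\,(I+C^TC)\preceq C+C^T,
\end{equation}
and the same holds with strict inequalities. In the next algorithm $\tilde C_j=HC_jT$ and $\gamma$ is a scalar.

\medskip
\noindent{\bf Algorithm 2. The stationary LRS iteration.}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Solve $PZ=B$. Set $X=\gamma ZTH$ and $R_j=ZT(I-\gamma\tilde C_j)$ for all $j$.
\item For $k=2,\dots,n$, Do
\item \qquad Set $U_j=R_j(I+\tilde C_j)^{-1}$ and solve $PZ=\sum_jA_jU_j$.
\item \qquad $X:=X+2ZH$ and $R_j:=(2Z-U_j)(I-\tilde C_j)$.
\item EndDo
\end{enumerate}

Step~3 implies $\sum_jA_j(2Z-U_j)=\sum_jA_jU_j$. From this we obtain, the first identity by induction,
\begin{equation}\label{Inv2}
(B-\A(X))\,T=\sum_jA_jR_j,\qquad\sum_j\|2Z-U_j\|_{A_j}^2=\sum_j\|U_j\|_{A_j}^2.
\end{equation}

For the lower bounds we use tuples that grow geometrically. Write the matrix \eqref{Gram} as $\left(\begin{smallmatrix}\Sigma&S\\S^T&\Sigma'\end{smallmatrix}\right)$. For $0\le c<1$ we call a nonzero tuple $\Xi$ a \emph{$c$-witness for $t$} if
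\begin{equation}\label{Witness}
\begin{pmatrix}c\,\Sigma&S\\S^T&c\,\Sigma'\end{pmatrix}\succeq0.
\end{equation}

\begin{lemma}\label{LemWit}
If $\Xi$ is a $c$-witness for $t$, then $\Xi\xrightarrow{t}\frac{1+c}{1-c}\,\Xi$. If $t=\one$, then $\Xi^{(1)}=\Xi$ and $\Lambda=(1-c^2)\sum_j\Xi_j$ satisfy \eqref{Start}. Consequently, if one tuple is a $c$-witness for all the weights that a method with $n$ rounds may use, then the error of the method is at least
\begin{equation}\label{Lower}
\sqrt{1-c^2}\,\rho^{\,n-1}=\frac{2\rho^n}{1+\rho^2},\qquad\rho=\sqrt{\frac{1-c}{1+c}}.
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{Witness} also holds with $-S$ in place of $S$. With $\G_0=\diag(\Sigma,\Sigma')$ this gives $(1-c)\G_0\preceq\G_t(\Xi)\preceq(1+c)\G_0$, so we can take $\Gamma=(1+c)\G_0$. Condition \eqref{Start} reads $\left(\begin{smallmatrix}c^2\Sigma&S\\S^T&\Sigma'\end{smallmatrix}\right)\succeq0$. For $c>0$ it follows from \eqref{Witness} by a congruence, and for $c=0$ it holds because $S=0$. Proposition~\ref{PropLower} now gives \eqref{Lower}.
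\end{proof}

\begin{theorem}\label{Thm2}
Let $\varepsilon_n=\varepsilon(\one,\dots,\one)$ be the minimax residual after $n$ rounds with $P$. Then
\[
\varepsilon_n\ge\frac{2\rho_*^n}{1+\rho_*^2},\qquad\lim_{n\to\infty}\varepsilon_n^{1/n}=\rho_*.
\]
If $\max_j\|\Cay(HC_jT)\|_2\le\rho<1$, then Algorithm~2 with $\gamma=1$ has error at most $2\|T\|_2\|T^{-1}\|_2\,\rho^n/(1-\rho)$.
\end{theorem}
\begin{proof}
For the algorithm, let $U_j^{(k)}=R_j(I+\tilde C_j)^{-1}$ after round $k$. Then $U_j^{(1)}=P^{-1}BT\Cay(\tilde C_j)$ and $U_j^{(k+1)}=(2Z-U_j^{(k)})\Cay(\tilde C_j)$. By \eqref{Inv2}, $\sum_j\|U_j^{(n)}\|_{A_j}^2\le\rho^{2n}\|BT\|_{P^{-1}}^2$. The matrix $I+\tilde C_j=2(I+\Cay(\tilde C_j))^{-1}$ has norm at most $2/(1-\rho)$. The error bound follows from \eqref{Inv2} and \eqref{CS}.

For the lower bound we may assume $\rho_*>0$. Let $c=(1-\rho_*^2)/(1+\rho_*^2)$, and suppose that there is no $c$-witness for $\one$. The matrices in \eqref{Witness} with $|\Xi|=1$ then form a compact convex set that misses the semidefinite cone. Separation gives
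\begin{equation}\label{LMI}
\begin{pmatrix}G_1&-G\\-G^T&G_2\end{pmatrix}\succeq0,\qquad c\,(G_1+C_j^TG_2C_j)\prec GC_j+C_j^TG^T\quad\text{for all }j.
\end{equation}
After a small perturbation $G_1$ is definite, and then $G_2\succeq G^TG_1^{-1}G$. With $T=G_1^{-1/2}$ and $H=TG$ we obtain $c(I+\tilde C_j^T\tilde C_j)\prec\tilde C_j+\tilde C_j^T$. This forces $H$ to be nonsingular, and by \eqref{CayLMI} it contradicts the definition of $\rho_*$. So a witness exists and Lemma~\ref{LemWit} applies. The limit follows from the two bounds, together with $\varepsilon_n\le1$ when $\rho_*=1$.
\end{proof}

\begin{remark}
For $0<\rho\le1$ and $c=(1-\rho^2)/(1+\rho^2)$, the linear matrix inequalities \eqref{LMI} are feasible exactly when $\rho_*<\rho$. One direction was just shown. For the other, take $G_1=T^{-T}T^{-1}$, $G=T^{-T}H$ and $G_2=H^TH$. Thus $\rho_*$ and nearly optimal $H,T$ can be computed by bisection on a problem of order $2s$.
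\end{remark}

In the splitting of \cite{ASSS} the scaling matrix is orthogonal. For such scalings the problem can be solved in closed form, for any number of terms and for adaptive weights.

\begin{theorem}\label{Thm3}
Let $C_1,\dots,C_d$ be orthogonal, and suppose that
\[
\max_{H^TH=I}\ \min_j\ \lambda_{\min}\Big(\tfrac12\big(HC_j+C_j^TH^T\big)\Big)=\cos\theta,\qquad0<\theta<\frac\pi2.
\]
Then for every $n\ge1$,
\[
\varepsilon_n^{\rm ad}=\varepsilon_n=\sin\theta\,\tan^{n-1}(\theta/2).
\]
This value is attained by Algorithm~2 with a maximizing $H$, $T=I$ and $\gamma=\cos\theta$.
\end{theorem}
\begin{proof}
A change of the unknown replaces $C_j$ by $HC_j$, so we may assume that $H=I$ is a maximizer. Put $c=\cos\theta$. Each $C_j$ is normal, with eigenvalues $e^{i\varphi}$, $|\varphi|\le\theta$. Hence
\[
\|I-cC_j\|_2\le\sin\theta,\qquad\|(I+C_j)^{-1}\|_2\le\frac1{2\cos(\theta/2)},\qquad\|I-C_j\|_2\le2\sin(\theta/2).
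\]
By \eqref{Inv2}, the quantity $(\sum_j\|R_j\|_{A_j}^2)^{1/2}$ starts at no more than $\sin\theta\,\|B\|_{P^{-1}}$ and is multiplied by at most $\tan(\theta/2)$ in each later round. With \eqref{CS} this proves the upper bound.

By Lemma~\ref{LemWit} it remains to find one tuple that is a $c$-witness for every $t$. Let $\mathcal N_j=\ker(C_j+C_j^T-2cI)$. This space is invariant under $C_j$, and on it $C_j=cI+\sin\theta\,J_j$ with $J_j^T=-J_j$ and $J_j^2=-I$. Extend $J_j$ by zero on $\mathcal N_j^\perp$.

We claim that there is a tuple with $|\Xi|=1$ and $\ran\Xi_j\subset\mathcal N_j$ for which $\sum_jC_j\Xi_j$ is symmetric. If not, the skew-symmetric parts of these sums form a compact convex set that misses $0$. Separation then gives a skew-symmetric $Q$ with $\xi^TQC_j\xi>0$ for all $j$ and all nonzero $\xi\in\mathcal N_j$. For small $h>0$ the symmetric part of every $e^{hQ}C_j$ is then $\succ cI$, contrary to maximality.

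The symmetry means that $\sum_j(J_j\Xi_j+\Xi_jJ_j)=0$. Replace $\Xi_j$ by $\frac12(\Xi_j+J_j\Xi_jJ_j^T)$. The new $\Xi_j$ commutes with $J_j$, and $\sum_jJ_j\Xi_j=0$. Therefore $C_j\Xi_jC_j^T=\Xi_j$ and $\sum_j\Xi_jC_j^T=c\sum_j\Xi_j$. The matrix in \eqref{Witness} becomes
\[
c\sum_j\begin{pmatrix}t_j\Xi_j&\Xi_j\\ \Xi_j&t_j^{-1}\Xi_j\end{pmatrix},
\]
which is SPSD for every $t$.
\end{proof}

\section{Results for the control problem}\label{Sec5}

With $X=[\bar y,\bar q]$, system \eqref{Eddy} takes the form \eqref{Main}, where $A_1=M$, $A_2=\sqrt\nu K$, $A_3=\sqrt\nu\,\omega M_\sigma$ and
\[
C_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad C_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad C_3=\begin{pmatrix}0&i\\-i&0\end{pmatrix}.
\]
We split the columns of $X$ into real and imaginary parts and replace each entry $\alpha+i\beta$ of $C_j$ by $\left(\begin{smallmatrix}\alpha&\beta\\-\beta&\alpha\end{smallmatrix}\right)$. The $C_j$ become real symmetric matrices of order $4$ with
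\[
C_j^2=I,\qquad C_jC_l=-C_lC_j\quad(j\ne l).
\]

\begin{theorem}\label{Thm4}
Consider \eqref{Eddy} for all SPSD $M,K,M_\sigma$ such that $P=M+\sqrt\nu(K+\omega M_\sigma)$ is definite, and for all $f,g$. Let $\rho=(\sqrt3-1)/\sqrt2$.
\begin{enumerate}
\item[(i)] $\varepsilon_n^{\rm ad}=\sqrt{2/3}\,\rho^{\,n-1}$, and Algorithm~2 attains this value.
\item[(ii)] The lower bound persists for methods that need only work when all three matrices are SPD, and that may also make a bounded number of uncounted solves with nonzero, nonnegative combinations of at most two of them. If only $g=0$ is admitted, it persists after division by $\sqrt2$.
\item[(iii)] To guarantee a relative residual $\eta<1$, it is necessary and sufficient to make $\log\eta/\log\rho+O(1)$ solves with matrices $P_t$, each with one complex right-hand side.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The matrix $H=(C_1+C_2+C_3)/\sqrt3$ is symmetric and orthogonal, and $HC_j+C_jH=(2/\sqrt3)I$. It is a maximizer in Theorem~\ref{Thm3}, since every orthogonal $H'$ has $\sum_j\tr(H'C_j)=\sqrt3\tr(H'H)\le4\sqrt3$. Thus $\cos\theta=1/\sqrt3$, $\sin\theta=\sqrt{2/3}$ and $\tan(\theta/2)=\rho$.

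(ii) For the tuple $\Xi=(I,I,I)$ we have $S=\sqrt3H$. So it is a $c$-witness for $t$ whenever
\begin{equation}\label{ct}
1>c\ge c_t:=\sqrt3\,\Big(\sum_jt_j\sum_jt_j^{-1}\Big)^{-1/2},
\end{equation}
and $c_t\le1/\sqrt3$ always. Let a method as in (ii) have $n$ counted rounds, at most $q$ uncounted solves, and finite error $\varepsilon$. For small $h>0$ we obtain a method in the sense of Section~\ref{Sec2} by running it on the SPD matrices $\hat A_j=A_j+hP$. A solve with $\sum_jt_j\hat A_j$ is a round with the positive weights $t'=t+h(\sum_jt_j)\one$. If some $t_j=0$, then $c_{t'}\le\sqrt{3h}$. By Lemma~\ref{LemWit} and Proposition~\ref{PropLower}, the new method has error at least
\[
\sqrt{2/3}\,\rho^{\,n-1}\Big(\frac{1-\sqrt{3h}}{1+\sqrt{3h}}\Big)^{q/2}.
\]
On the other hand, let $\hat\A$ be the operator formed with the $\hat A_j$. Their sum is $(1+3h)P$, so the output satisfies $\|B-\hat\A(X)\|_{P^{-1}}\le\varepsilon\|B\|_{P^{-1}}$. From $\langle XH,\hat\A(X)\rangle\ge\|X\|_P^2/\sqrt3$ we get $\|X\|_P\le\sqrt3(1+\varepsilon)\|B\|_{P^{-1}}$. Since $\hat\A(X)-\A(X)=\sqrt3\,hPXH$, the new method has error at most $\varepsilon+3h(1+\varepsilon)$. Now let $h\to0$.

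For $g=0$, replace the matrix $\Lambda=2I$ of Lemma~\ref{LemWit} by $\diag(2,2,0,0)$. This preserves \eqref{Start} and halves the trace. By \eqref{Binit}, the last two columns of $B$ then vanish.

(iii) Necessity follows from (i). For sufficiency we use a standard block elimination in the complex form. There $H$ has the eigenvalues $\pm1$, and the Hermitian matrices $C_j-H/\sqrt3$ anticommute with $H$ and have norm $\sqrt{2/3}$. A unitary change of the two block variables therefore turns the matrix of \eqref{Eddy} into
\[
\frac1{\sqrt3}\begin{pmatrix}P&\sqrt2\,N^*\\ \sqrt2\,N&-P\end{pmatrix},\qquad N=\sum_j\zeta_jA_j,\quad|\zeta_j|=1.
\]
We have $\|P^{-1/2}NP^{-1/2}\|_2\le1$, so $P\preceq P+2N^*P^{-1}N\preceq3P$. The conjugate gradient method for this Schur complement, preconditioned by $P$, makes two solves per step. Its convergence factor per step is at most $(\sqrt3-1)/(\sqrt3+1)=\rho^2$.
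\end{proof}

For example, a guaranteed residual reduction by $10^6$ takes exactly $22$ rounds. The bound $\sqrt3$ of \cite{KL} gives MINRES the asymptotic factor $\rho$ per step, so no method in our class has a better factor. By (ii), free solves with the mass matrix do not change this.

\begin{remark}
If $M_\sigma=M$, the system has the two terms $\sqrt{1+\nu\omega^2}\,M$ and $\sqrt\nu K$, with anticommuting orthogonal coefficients. Theorem~\ref{Thm3} gives $\theta=\pi/4$ and the factor $\sqrt2-1\approx0.4142$, in agreement with the scalar theory of \cite{FR}. Thus a variable conductivity makes the problem strictly harder.
\end{remark}

\begin{remark}
The lower bound in Theorem~\ref{Thm4} cannot be obtained from simultaneously diagonalizable matrices. Suppose that the $P^{-1}A_j$ commute. Their joint spectrum lies in the triangle $z_j\ge0$, $\sum_jz_j=1$, and the square of $P^{-1}\A$ is $\sum_j(P^{-1}A_j)^2$. So a polynomial of degree $n$ that approximates $1/\sum_jz_j^2$ on the triangle gives a method with $n+2$ rounds.

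On the complex affine plane $\sum_jz_j=1$, the extremal function of the triangle is $\operatorname{arccosh}\sum_j|z_j|$ \cite{Baran}. A function holomorphic where this is less than $\log r_0$ has polynomial approximants on the triangle with error $O(r^{-n})$ for every $r<r_0$ \cite{Siciak}. If $z=x+iy$ lies in this plane and $\sum_jz_j^2=0$, then $\|x\|_1\ge1$, $\|y\|_2^2=\|x\|_2^2\ge\frac13$, and $\|y\|_1^2\ge2\|y\|_2^2$ because $\sum_jy_j=0$. Hence $\sum_j|z_j|\ge(\|x\|_1^2+\|y\|_1^2)^{1/2}\ge\sqrt{5/3}$. The optimal factor for commuting matrices is therefore at most $\sqrt{5/3}-\sqrt{2/3}<0.475$.
\end{remark}

Our last application has nonorthogonal coefficients. If the tracking term or the control cost carries a variable weight, the diagonal blocks of \eqref{Eddy} become $M_1$ and $-M_2$ with different SPSD matrices $M_1,M_2$. Assume that
\begin{equation}\label{Contrast}
e^{-2\tau}M_2\preceq M_1\preceq e^{2\tau}M_2,\qquad\tau>0.
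\end{equation}
This is equivalent to $M_1=e^\tau A_++e^{-\tau}A_-$ and $M_2=e^{-\tau}A_++e^\tau A_-$ with SPSD matrices $A_\pm$. So the term $A_1XC_1$ is replaced by two terms with the coefficients $C_\pm=\cosh\tau\,C_1\pm\sinh\tau\,I$, and
\[
P=\frac{M_1+M_2}{2\cosh\tau}+\sqrt\nu\,(K+\omega M_\sigma).
\]

\begin{theorem}\label{Thm5}
Put $\beta=\cosh\tau+\sqrt2\sinh\tau$, $c=(\beta^2+2)^{-1/2}$ and $\rho=\sqrt{(1-c)/(1+c)}$. For the systems that satisfy \eqref{Contrast}, with all right-hand sides and with solves by $P$ only,
\[
\frac{2\rho^n}{1+\rho^2}\le\varepsilon_n\le\frac{2\rho^n}{1-\rho}.
\]
The upper bound holds for Algorithm~2 with $H=c\,(\beta C_1+C_2+C_3)$, $T=I$ and $\gamma=1$.
\end{theorem}
\begin{proof}
Let $C_0=(C_2+C_3)/\sqrt2$ and $V=\sinh\tau\,C_1+C_0$. The matrices $H$ and $V$ are symmetric, with $H^2=I$ and $V^2=\cosh^2\!\tau\,I$. For $j=2,3$ we have $HC_j+C_jH=c(I+C_j^2)$. Moreover
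\[
HC_\pm+C_\pm H-c\,(I+C_\pm^2)=2\sqrt2\,c\sinh\tau\,(\cosh\tau\,I\pm V)\succeq0.
\]
The upper bound follows from \eqref{CayLMI} and Theorem~\ref{Thm2}.

For the lower bound take
\[
\Xi_\pm=\tfrac12(\cosh\tau\,I\mp V),\qquad\Xi_2=\Xi_3=\Big(\frac{\sinh\tau}{\sqrt2}+\frac1\beta\Big)I.
\]
Using $C_1V+VC_1=2\sinh\tau\,I$, we find
\[
\sum_\pm\Xi_\pm=\sum_\pm C_\pm\Xi_\pm C_\pm=\cosh\tau\,I,\qquad\sum_\pm\Xi_\pm C_\pm=C_1-\sinh\tau\,C_0.
\]
Hence $\Sigma=\Sigma'=I/(c^2\beta)$ and $S=H/(c\beta)$. So $\Xi$ is a $c$-witness for $\one$, and Lemma~\ref{LemWit} applies.
\end{proof}

As $\tau\to\infty$, the optimal number of rounds per digit is of order $e^\tau$. With the preconditioner $\diag(P,P)$, the spectrum can approach any finite subset of $[-e^\tau,-e^{-\tau}]\cup[e^{-\tau},e^\tau]$, as diagonal $A_\pm$ and $K=M_\sigma=0$ show. MINRES with this preconditioner therefore needs of order $e^{2\tau}$ steps per digit in the worst case.

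\section{Conclusion}\label{Sec6}

For sums of scaled SPSD matrices and a prescribed sequence of inner SPD matrices, one semidefinite program determines the best worst-case residual of deterministic methods. Its primal solution produces a hardest instance, and its dual produces an iteration that is optimal up to any given margin. Commutativity plays no role. For orthogonal scalings, which include the time-harmonic control systems, one SPD matrix and a stationary iteration are optimal even among adaptive methods. Our results assume exact solves and do not cover randomized methods. For nonorthogonal coefficients we have not determined whether adaptive weights can do better than the best prescribed sequence.

\end{document}
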